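\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Iteration Complexity Bounds for Smooth Convex Minimization\\ under the Norm Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth strongly convex function with condition number $\kappa$ when the gradient estimates have relative error at most $\theta$. We prove that, in sufficiently high dimension, every algorithm needs $\Omega(\kappa^{1/2+c\sqrt\theta/\log^{3/2}(2/\theta)})$ iterations. The bound holds for randomized algorithms that use exact function values, exact subspace searches and many estimates per iteration, and it has a counterpart for convex functions. For quadratic functions and small $\theta$, $O(\kappa^{1/2+C\theta})$ estimates suffice, so quadratics are not the worst case. For $\theta\le c/\log\kappa$ we give an algorithm that needs $O(\kappa^{1/2+C\sqrt\theta})$ iterations; it uses exact subspace searches and quasi-polynomially many estimates per iteration. For this class of algorithms, the accelerated rate is therefore lost at $\theta=(\log\kappa)^{-2+o(1)}$.
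\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\phi(x),
\end{equation}
where $\phi$ is smooth and convex, and the gradient is available only through an estimate $g(x)$ with
\begin{equation}\label{eq:norm}
\|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|.
\end{equation}
Here $\theta\in(0,1)$, and the error may be biased or adversarial. Inequality \eqref{eq:norm} is the \emph{norm condition} \cite{Polyak,Carter}. It is the usual accuracy target for sampled gradients \cite{BCNW}, and for finite difference, interpolation and smoothing estimates \cite{BCCS}.

Berahas, Cao and Scheinberg \cite{BCS} showed that a line search under \eqref{eq:norm}, with a small constant $\theta$, keeps the complexity of gradient descent. This remains true, down to a noise floor, if the function values are noisy and \eqref{eq:norm} holds only with some probability. Their analysis covers quasi-Newton directions, but it gives them no better rate. With exact gradients, however, the optimal complexity is of order $\sqrt\kappa$ and not $\kappa$, where $\kappa$ is the condition number \cite{NY,Nesterov}. We ask how much of this gain can be kept under \eqref{eq:norm}, by any choice of directions and any search.

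The accelerated rate was shown to survive for $\theta=O(\kappa^{-3/4})$ in \cite{Gannot,VGDS}, and for $\theta=O(\kappa^{-1/2})$ in \cite{Kornilov}. Bounds that interpolate between the accelerated and the unaccelerated rate are given in \cite{Vasin25,LongTails}. The work closest to ours is the lower bound of Vasin and Gasnikov \cite{VG}. Using potential theory, they construct \emph{quadratic} functions on which every fixed $\theta>0$ rules out the accelerated rate, and on which a loss appears once $\theta$ is of order $1/\log\kappa$.

With exact gradients, quadratics are the hardest smooth convex functions, so one might expect them to settle the question. We show that they do not. On quadratics the exponent of $\kappa$ exceeds $1/2$ by $O(\theta)$. On general functions it exceeds $1/2$ by at least $\sqrt\theta$, up to a logarithmic factor.

Our lower bound uses a chain function that reveals one coordinate per iteration \cite{NY,Nesterov}, hidden by a random rotation \cite{WS,CDHS}. These devices are standard. The new ingredient is a nonlinear perturbation of a quadratic chain. It is small enough to preserve convexity, yet it almost cancels the gradient on the undiscovered coordinates. Our upper bound builds on Nemirovski's use of subspace searches to make successive gradients orthogonal; see \cite{NY,NZ}.

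\paragraph{Assumptions} All norms are Euclidean unless stated otherwise. We use the following conditions.

\begin{assumption}\label{as:L}\textbf{(Smoothness and convexity)} The function $\phi$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $\phi^\star$ at a point $x^\star$.
\end{assumption}

\begin{assumption}\label{as:mu}\textbf{(Strong convexity)} The function $\phi$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge3$.
\end{assumption}

\begin{assumption}\label{as:g}\textbf{(Norm condition)} Every gradient estimate satisfies \eqref{eq:norm}.
\end{assumption}

The letters $c$ and $C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

\paragraph{Summary of Results} We count the iterations needed to reduce the optimality gap by a constant factor. In one iteration an algorithm may request a batch of estimates, of a size that does not grow with $n$, and may then search exactly over the span of everything it has seen.
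\begin{enumerate}
\item For every $\theta\in(0,1)$, and for $\kappa$ and $n$ sufficiently large, every such algorithm needs $c\kappa^{1/2+\gamma(\theta)}$ iterations, even if it is randomized (Theorem \ref{th:lower}). Here
\begin{equation}\label{eq:gamma}
\gamma(\theta)=\frac{c\sqrt\theta}{\log^{3/2}(2/\theta)}.
\end{equation}
The same exponent applies to convex functions (Corollary \ref{co:convex}).
\item For quadratic functions and $\theta\le1/4$, a total of $C\kappa^{1/2+C\theta}$ estimates suffices (Theorem \ref{th:quad}).
\item For all smooth strongly convex functions and $\theta\le c/\log\kappa$, $C\kappa^{1/2+C\sqrt\theta}$ iterations suffice, with batches of size $\exp(C\log^2\kappa)$ (Theorem \ref{th:upper}).
\end{enumerate}
The first result is the main one. It applies in particular to methods that use one estimate per iteration. The third shows that the power $\sqrt\theta$ cannot be improved for the class of algorithms considered.

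\paragraph{Organization} Section \ref{sec:alg} defines the class of algorithms. Section \ref{sec:chain} constructs and analyzes the chain function. The complexity bounds are derived in Section \ref{sec:compl}, and Section \ref{sec:final} discusses what remains open.

\section{A Generic Subspace Search Algorithm}\label{sec:alg}

The methods we consider are described in Algorithm \ref{alg:generic}. All choices in it may be random, and may depend in any measurable way on the information received so far.

\begin{algorithm}[ht]
\caption{\textbf{Generic Subspace Search Algorithm}}\label{alg:generic}
\textbf{Inputs:} Starting point $0$, subspace $V_0=\{0\}$, batch size $q$, number of iterations $N$.
\begin{algorithmic}[1]
\For{$t=0,1,\dots,N-1$}
\State \textbf{Request estimates:} Choose at most $q$ points of $\R^n$ and obtain $g$ at each of them.
\State \textbf{Enlarge the subspace:} Let $V_{t+1}$ be spanned by $V_t$, these points and these estimates.
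\State \textbf{Search:} Obtain the restriction of $\phi$ to $V_{t+1}$, exactly.
\EndFor
\State \textbf{Output:} Any point $\hat x\in\R^n$.
\end{algorithmic}
\end{algorithm}

The class contains line search, quasi-Newton, conjugate gradient and momentum methods. A function evaluation outside the current subspace is counted as one of the $q$ points. The batch size must be limited in terms of $n$, since $n$ points would reveal all of $\phi$.

\begin{definition}\label{def:N}
Let $N(\kappa,\theta)$ be the least $N$ for which there is a $q$ with the following property. For every $n$, some instance of Algorithm \ref{alg:generic} achieves $\phi(\hat x)-\phi^\star\le\frac14(\phi(0)-\phi^\star)$ with probability at least $1/2$, whenever Assumptions \ref{as:L}--\ref{as:g} hold.
\end{definition}

Exact function values and estimates that always satisfy \eqref{eq:norm} are a special case of the noisy, probabilistic oracle of \cite{BCS}. Our lower bounds therefore hold for that oracle too.

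\section{Analysis of the Underlying Chain Function}\label{sec:chain}

In this section we work in $\ell_2(\Z)$. Define the difference and averaging operators
\[
(Dx)_s=x_s-x_{s-1},\qquad (A_mx)_s=\frac1m\sum_{i=0}^{m-1}x_{s-i}.
\]
The classical chain function is $\frac12\|Dx\|^2$. If $x$ vanishes beyond the index $t$, its gradient vanishes beyond $t+1$.

We make the chain harder by adding quadratic terms that raise its stiffness by a factor $1+1/k$ at each of many length scales. These terms place a fraction of about $1/k$ of the gradient beyond $t+1$, and the error in \eqref{eq:norm} has to conceal that fraction. We then add a nonlinear term that reduces the fraction to about $1/k^2$.

Throughout the section, $k$ is an integer larger than an absolute constant, and
\[
\Lambda=\big\lfloor (c_0k/\log k)^2\big\rfloor .
\]
The constant $c_0\in(0,1)$ is fixed in Lemma \ref{le:small}. Until then we use only that $1\le\Lambda\le k^2$.

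\subsection{A single scale}

Let $m$ be a multiple of $k^4$, and put $m'=m/k^4$ and $\tau=\Lambda m$. For $X\in\ell_2(\Z)$ define $y=YX$ and $E_{s,r}$ by
\[
y_s=\frac1m\sum_{i=1}^mX_{s-i}-X_s=-\sum_{i=0}^{m-1}\frac{m-i}{m}(DX)_{s-i},\qquad E_{s,r}=\sum_{i=s}^rX_i^2 .
\]
The operator $Y$ is injective, and
\begin{equation}\label{eq:y}
\|y\|\le2\|X\|,\qquad \|y\|\le m\|DX\|,\qquad \|y\|_\infty\le\sqrt m\,\|DX\|.
\end{equation}
Fix a smooth nonincreasing $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\lambda_i=(1-i/\tau)_+$ and $\zeta(z)=\sqrt{1+z^2}-1$. For each \emph{amplitude} $a\in\{2^i:i\in\Z\}$, put
\[
\psi_a(z)=z\big[\chi(|z|/(2a))-\chi(|z|/a)\big].
\]
The function $\psi_a$ is supported in $a\le|z|\le4a$, and $\sum_a\psi_a(z)=z$. The nonlinear term is
\begin{equation}\label{eq:P}
P(X)=\sum_a\sigma_aG_a,
\end{equation}
where
\begin{align*}
G_a&=\frac1m\sum_s\psi_a(y_s)\,W_{a,s},&
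W_{a,s}&=\sum_{r\ge s}\lambda_{r-s}\,X_r\,\chi\Big(\frac{E_{s,r}}{ma^2}\Big),\\
\sigma_a&=\chi\Big(\frac{N_a}{k^{14}m}\Big),&
N_a&=\sum_s\zeta(y_s/a).
\end{align*}

The purpose of each part is as follows. Beyond the support of $X$, the gradient of $\frac12\|A_mX\|^2$ drops by $y_s/m$ at index $s$. The gradient of $\sum_aG_a$ restores this drop, and then releases it slowly over $\tau$ indices. The cutoff in $W_{a,s}$ keeps the Hessian bounded. The switch $\sigma_a$ discards amplitudes that occur at many indices, which makes $P$ insensitive to slowly varying perturbations.

Fix $X\ne0$, and let $\cA_a=\{s:a\le|y_s|\le4a\}$. We call $a$ \emph{live} if $N_a\le2k^{14}m$. We call a pair $(s,r)$ \emph{open} for $a$ if
\[
s\in\cA_a,\qquad s\le r<s+\tau,\qquad E_{s,r}\le2ma^2 .
\]
Only live amplitudes and open pairs contribute to $P$ and its derivatives at $X$. If $(s,r)$ is open, then so is $(s,i)$ for $s\le i\le r$.

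\begin{lemma}\label{le:count}
Let $\nu_a=\min\{9,|\cA_a|/m\}$. For every $r$, at most $m\nu_a$ pairs $(s,r)$ are open for $a$. Moreover,
\[
\sum_{a\text{ live}}|\cA_a|\lesssim k^{14}m,\qquad \sum_{a\text{ live}}\nu_a\lesssim\log k .
\]
\end{lemma}

\begin{proof}
Let $s_0$ be the least index for which $(s_0,r)$ is open. For $s_0+m\le s\le r$, the number $y_s$ depends only on $X_{s_0},\dots,X_r$. By \eqref{eq:y}, the sum of $y_s^2$ over these $s$ is at most $4E_{s_0,r}\le8ma^2$. Hence at most $8m$ of them lie in $\cA_a$, which proves the first claim.

The two sums are bounded using $|\cA_a|\le N_a/\zeta(1)$ and $N_{2a}\le N_a/2$. The latter inequality holds because $\zeta$ is convex and $\zeta(0)=0$.
\end{proof}

We next bound the Hessian of $P$.

\begin{lemma}\label{le:hess}
The function $P$ is shift invariant and continuously differentiable, with $P(0)=0$ and $\nabla P(0)=0$. It is twice continuously differentiable away from $0$. For each $X\neq0$ there are weights $w_r$ such that, for all $v$,
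\[
|\ip{v}{\nabla^2P(X)v}|\lesssim\sqrt\Lambda\Big(\|Yv\|^2+\sum_rw_rv_r^2\Big),\qquad 0\le w_r\lesssim\log k,\qquad \sum_rw_r\lesssim k^{16}m .
\]
\end{lemma}

\begin{proof}
Near a point $X\ne0$, we have $\sigma_a=0$ for all small $a$ and $G_a=0$ for all large $a$. Each $G_a$ is locally a finite sum, and $N_a$ is twice continuously differentiable because $\zeta''$ is Lipschitz. Thus $P$ is twice continuously differentiable near $X$.

Let $w^a_r$ be $1/m$ times the number of pairs $(s,r)$ that are open for $a$, and let $w_r=\sum_{a\text{ live}}w^a_r$. Lemma \ref{le:count} gives the stated bounds on $w$. Write $|v|_a^2=\sum_rw_r^av_r^2$, and let primes denote derivatives in the direction $v$.

Fix a live $a$. By scaling we may take $a=1$. For $s\in\cA_a$, let $I_s$ be the interval of those $r$ for which $(s,r)$ is open, and let $d_s$ be the norm of $v$ on $I_s$. Then
\[
|I_s|\le\tau,\qquad \sum_{r\in I_s}X_r^2\le2m,\qquad \sum_{s\in\cA_a}d_s^2=m|v|_a^2 .
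\]
For $r\in I_s$ we have $|E_{s,r}'|\lesssim\sqrt m\,d_s$ and $|E_{s,r}''|\le2d_s^2$. The Cauchy--Schwarz inequality gives
\[
|W_{a,s}|\lesssim\sqrt{\tau m},\qquad |W_{a,s}'|\lesssim\sqrt\tau\,d_s,\qquad |W_{a,s}''|\lesssim\sqrt\Lambda\,d_s^2 .
\]
Consequently,
\begin{equation}\label{eq:G}
\begin{gathered}
|G_a|\lesssim\sqrt\Lambda\,|\cA_a|,\qquad |G_a'|\lesssim\sqrt{\Lambda|\cA_a|}\,\big(\|Yv\|+|v|_a\big),\\
|G_a''|\lesssim\sqrt\Lambda\Big(\sum_{s\in\cA_a}(Yv)_s^2+|v|_a^2\Big).
\end{gathered}
\end{equation}
Each $s$ lies in at most three of the sets $\cA_a$, so $\sum_a\sigma_aG_a''$ satisfies the required bound.

The derivatives of $\sigma_a$ vanish unless $k^{14}m\le N_a\le2k^{14}m$, and this happens for at most two amplitudes. Since $(d\zeta/dz)^2\le2\zeta$ and $0\le d^2\zeta/dz^2\le1$, we then have
\[
|\sigma_a'|\lesssim\|Yv\|/\sqrt{N_a},\qquad |\sigma_a''|\lesssim\|Yv\|^2/N_a .
\]
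With \eqref{eq:G} and $|\cA_a|\lesssim N_a$, this gives the required bound for $2\sigma_a'G_a'+\sigma_a''G_a$.

Finally, $P(2X)=4P(X)$. Hence $\nabla P(X)=\nabla P(2X)-\nabla P(X)$, which is $O(\|X\|)$ because the Hessian is bounded. In the same way $P(X)=O(\|X\|^2)$. This proves the claims at $0$.
\end{proof}

The following lemma contains the cancellation on which the lower bound rests.

\begin{lemma}\label{le:leak}
Let $X$ be finitely supported, with $X_s=0$ for $s>e$. Let $\Gamma$ be the gradient of $\frac12\|A_mX\|^2+P(X)$. Put $z_s=(\Gamma_s-\Gamma_{s+m'})/m'$ for $s>e-m'$, and $z_s=0$ otherwise. Then $z_s=0$ for $s>e+2\tau$, and
\[
\|z\|+\sqrt{m'}\,\|z\|_\infty\lesssim\frac{\|y\|_\infty}{\sqrt\tau}+\frac{\log k}{k^2}\|DX\| .
\]
\end{lemma}

\begin{proof}
Assume $X\ne0$, and write $V=\|DX\|$. The operator $K=A_m^TA_m$ is convolution with $K_i=(m-|i|)_+/m^2$. We split $\Gamma=\Gamma^1+\Gamma^2$, where
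\[
\Gamma^1=KX+\sum_a\sigma_a\nabla G_a,\qquad \Gamma^2=\sum_aG_a\nabla\sigma_a .
\]
The entry $i$ of $\nabla G_a$ is $S^a_i+T^a_i+U^a_i$, with
\begin{align*}
S_i^a&=\frac1m\sum_{s\le i}\psi_a(y_s)\lambda_{i-s}\chi\Big(\frac{E_{s,i}}{ma^2}\Big),\qquad
T_i^a=\frac1m\sum_{s=i}^{i+m}\psi_a'(y_s)\frac{\partial y_s}{\partial X_i}W_{a,s},\\
U_i^a&=\frac1m\sum_{s\le i\le r}\psi_a(y_s)\lambda_{r-s}X_r\,\chi'\Big(\frac{E_{s,r}}{ma^2}\Big)\frac{2X_i}{ma^2}.
\end{align*}
For $i>e$ we have $T_i^a=U_i^a=0$. Since $y_s=0$ for $s>e+m$, the vector $\Gamma^2$ vanishes beyond $e+m$, and $\Gamma^1$ vanishes beyond $e+m+\tau$. This gives the claim on the support of $z$.

\emph{The switches.} If $\sigma_a\ne1$ or $\nabla\sigma_a\ne0$, then $k^{14}m\le N_a\le\|y\|^2/a^2$. By \eqref{eq:y}, this implies
\[
a\le a_*:=k^{-7}\sqrt m\,V .
\]
For live $a$, \eqref{eq:G} gives $|G_a|\lesssim\sqrt\Lambda\,a^2k^{14}m$. Also $\|\nabla\sigma_a\|_\infty\lesssim1/(ak^{14}m)$. Therefore $\|\Gamma^2\|_\infty\lesssim ka_*$. Thus $\Gamma^2$ contributes to at most $2m$ entries of $z$, and at most $Cka_*/m'=Ck^{-2}V/\sqrt m$ to each. This is within the stated bound.

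\emph{The last $m'$ indices of the support.} Put $\eta=\sqrt{m'}\,V$, so that $|X_r|\le\eta$ for $r>e-m'$. We claim that
\begin{equation}\label{eq:near}
|\Gamma_i^1-\Gamma_{e+1}^1|\lesssim\frac{\log k}{k^2}\,\eta\qquad\text{for }e-m'<i\le e .
\end{equation}
Note that $m'V/\sqrt m=\eta/k^2$. We estimate the parts of $\Gamma^1$ in turn.
\begin{itemize}
\item The increments of $KX$ are at most $\|KDX\|_\infty\le V/\sqrt m$. So $KX$ changes by at most $\eta/k^2$.
\item For $s\ge i$ we have $|W_{a,s}|\le m'\eta$. Also $\sum_s|\partial y_s/\partial X_i|=2$ and $\sum_a|\psi_a'|\lesssim1$. Hence $\sum_a|T^a_i|\lesssim\eta/k^4$.
\item If $(s,i)$ is open, then the sum of $|X_r|$ over the open pairs $(s,r)$ with $r\ge i$ is at most $a\sqrt{2mm'}$. By Lemma \ref{le:count}, $|U_i^a|\lesssim\nu_a\eta/k^2$.
\item In $\sum_a|S^a_{e+1}-S^a_i|$, the terms with $s>i$ contribute at most $Cm'\|y\|_\infty/m\lesssim\eta/k^2$. A term with $s\le i$ vanishes unless $(s,i)$ is open. In that case the factor $\lambda$ changes by at most $m'/\tau$. The factor $\chi$ changes by at most
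\[
C\min\Big\{1,\frac{m'\eta^2}{ma^2}\Big\}\le\frac{C\eta}{k^2a}.
\]
Since $a\le\|y\|_\infty\le\sqrt m\,V$, these terms contribute at most $C\nu_a\eta/k^2$ for each $a$.
\end{itemize}
Summing over the live amplitudes with Lemma \ref{le:count} proves \eqref{eq:near}.

\emph{Beyond the support.} Let $r\ge e+2$. We have $K_d-K_{d-1}=-1/m^2$ for $1\le d\le m$, and so $(KX)_r-(KX)_{r-1}=-y_r/m$. Moreover $E_{r,r}=0$ and $E_{s,r}=E_{s,r-1}$. Using $y_r=\sum_a\psi_a(y_r)$, we obtain
\[
\Gamma^1_r-\Gamma^1_{r-1}=\frac1m\sum_a(\sigma_a-1)\psi_a(y_r)
+\sum_a\frac{\sigma_a}m\sum_{s<r}\psi_a(y_s)(\lambda_{r-s}-\lambda_{r-1-s})\chi\Big(\frac{E_{s,r-1}}{ma^2}\Big).
\]
The first term is at most $Ca_*/m$ in absolute value, and is nonzero for at most $m$ values of $r$. By Lemma \ref{le:count}, the second is at most $C\sum_{a\le\|y\|_\infty}a/\tau\lesssim\|y\|_\infty/\tau$. It is nonzero for at most $2\tau$ values of $r$. Hence the sequence $\tilde\Gamma_s=\Gamma^1_{\max\{s,e+1\}}$ satisfies
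\[
\|D\tilde\Gamma\|\lesssim k^{-7}V+\|y\|_\infty/\sqrt\tau .
\]

The contribution of $\tilde\Gamma$ to $z$ is a moving average of $m'$ entries of $-D\tilde\Gamma$. Its norm is at most $\|D\tilde\Gamma\|$, and its entries are at most $\|D\tilde\Gamma\|/\sqrt{m'}$. By \eqref{eq:near}, the difference $\Gamma^1-\tilde\Gamma$ contributes to $m'$ entries of $z$, and at most $Ck^{-2}(\log k)V/\sqrt{m'}$ to each. This completes the proof.
\end{proof}

\subsection{Combining the scales}

Let $Z=k^{34}$ and $J\ge0$. Put
\[
m_j=Z^j,\qquad h_j=(1+1/k)^{\min\{j,J\}},\qquad p_j=h_j-h_{j-1}\le h_j/k .
\]
For $1\le j\le J$, let $m_j'$, $\tau_j$, $Y_j$ and $P_j$ be the objects of the previous subsection for $m=m_j$, and let $B_j=A_{m'_j}$. Define
\[
H=I+\sum_{j=1}^Jp_jB_j^TA_{m_j}^TA_{m_j}B_j,\qquad \cP(\xi)=\sum_{j=1}^Jp_jP_j(B_j\xi).
\]
The chain function is
\begin{equation}\label{eq:Phi}
\Phi(x)=\tfrac12\ip{Dx}{HDx}+\cP(Dx).
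\end{equation}

We use the Fourier transform on $[-\pi,\pi]$. The symbols of our operators satisfy
\[
|\hat A_m(\omega)|\le\min\Big\{1,\frac{\pi}{m|\omega|}\Big\},\qquad |\hat Y_j(\omega)|\le\min\{2,m_j|\omega|\},\qquad |\hat D(\omega)|\ge\frac{2|\omega|}\pi .
\]
Also $|\hat A_m(\omega)|\ge\cos(1/4)$ when $m|\omega|\le1/2$. It follows that
\begin{equation}\label{eq:H}
1\le\hat H\le h_J,\qquad\text{and}\qquad \hat H(\omega)\ge h_j/2\quad\text{if }m_j|\omega|\le1/2 .
\end{equation}
Let $\Pi_0$ be the projection onto the frequencies $|\omega|>Z^{-1/2}$. For $i\ge1$, let $\Pi_i$ be the projection onto $Z^{-i-1/2}<|\omega|\le Z^{-i+1/2}$. By \eqref{eq:H}, $\hat H\ge h_i/4$ on the $i$th band. Put
\[
[v]_j=\sum_{i\ge0}2^{-|i-j|}\|\Pi_iv\| .
\]
Since $h_j\le(1+1/k)^{|i-j|}h_i$, Young's convolution inequality gives
\begin{equation}\label{eq:young}
\sum_{j=1}^Jh_j^{2\alpha}[v]_j^2\lesssim\|H^\alpha v\|^2\qquad(0\le\alpha\le1).
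\end{equation}
The bound on $\hat A_m$ also gives
\begin{equation}\label{eq:B}
\|B_j\Pi_iv\|^2\le\min\{1,k^{i-j}\}\,\|\Pi_iv\|^2 .
\end{equation}

The next lemma shows that $\cP$ is a small perturbation, uniformly in the number of scales.

\begin{lemma}\label{le:small}
If $c_0$ is a sufficiently small absolute constant, then for all $\xi,v,\tilde v$ and $\alpha\in\{1/2,1\}$,
\[
|\ip{\nabla\cP(\xi+v)-\nabla\cP(\xi)}{\tilde v}|\le\tfrac12\|H^\alpha v\|\,\|H^{1-\alpha}\tilde v\| .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $X\ne0$, and let $\mathcal N(v)=\|Y_jv\|^2+\sum_rw_rv_r^2$ be the quadratic form of Lemma \ref{le:hess}. We claim that
\[
\mathcal N(B_j\Pi_iv)\lesssim4^{-|i-j|}\log k\,\|\Pi_iv\|^2 .
\]
For $i\le j$ this follows from \eqref{eq:B} and $w_r\lesssim\log k$. For $i=j+d$ with $d\ge1$, we have
\[
\|Y_j\Pi_iv\|\le Z^{1/2-d}\|\Pi_iv\|,\qquad \|\Pi_iv\|_\infty^2\le Z^{1/2-i}\|\Pi_iv\|^2 .
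\]
Since $\sum_rw_r\lesssim k^{16}Z^j$ and $k^{16}Z^{1/2-d}\le k^{-d}$, the claim holds in this case too.

Thus $\mathcal N(B_jv)\lesssim\log k\,[v]_j^2$. A symmetric form that is dominated in absolute value by a positive semidefinite form obeys the corresponding Cauchy--Schwarz inequality. Therefore
\[
|\ip{B_j\tilde v}{\nabla^2P_j(X)B_jv}|\lesssim\sqrt\Lambda\,\log k\,[v]_j[\tilde v]_j .
\]
We integrate along the segment from $B_j\xi$ to $B_j(\xi+v)$, multiply by $p_j$, and sum over $j$. The left-hand side in the lemma is then at most
\[
C\,\frac{\sqrt\Lambda\log k}{k}\sum_jh_j[v]_j[\tilde v]_j\le Cc_0\sum_j\big(h_j^\alpha[v]_j\big)\big(h_j^{1-\alpha}[\tilde v]_j\big).
\]
The result follows from \eqref{eq:young}.
\end{proof}

We can now state the properties of the chain function.

\begin{theorem}\label{th:chain}
The function $\Phi$ is convex and has a $7$-Lipschitz gradient, and
\begin{equation}\label{eq:sandwich}
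\tfrac14\ip{Dx}{HDx}\le\Phi(x)\le\tfrac34\ip{Dx}{HDx}.
\end{equation}
If $x$ is supported in $[s_0,t]$, then $\nabla\Phi(x)$ is supported in $[s_0-2m_J,\,t+3\Lambda m_J]$, and
\begin{equation}\label{eq:tail}
\Big(\sum_{s>t+1}(\nabla\Phi(x))_s^2\Big)^{1/2}\le\theta_k\|\nabla\Phi(x)\|,\qquad \theta_k=\frac{C\log k}{k^2}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{le:small} with $\alpha=1/2$ gives convexity and \eqref{eq:sandwich}. It also bounds the Lipschitz constant by
\[
\tfrac32\|D^THD\|\le\tfrac32\Big(4+\sum_j4p_j/m_j^2\Big)\le7 .
\]
The claim on the support follows from the formulas for $\Gamma$ in the proof of Lemma \ref{le:leak}.

Let $\xi=Dx$ and $u=D^T\xi=\xi-\xi^+$, where $\xi^+_s=\xi_{s+1}$. By shift invariance,
\[
\nabla\Phi(x)=Hu+\nabla\cP(\xi)-\nabla\cP(\xi^+).
\]
Lemma \ref{le:small} with $\alpha=1$ therefore gives
\begin{equation}\label{eq:coercive}
\|\nabla\Phi(x)\|\ge\tfrac12\|Hu\| .
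\end{equation}

Next let $X^j=B_j\xi$, so that $X^j_s=(x_s-x_{s-m_j'})/m_j'$. This sequence vanishes beyond $e=t+m_j'$. Let $z^j$ be the corresponding vector of Lemma \ref{le:leak}. For $s>t+1$ we have
\[
(\nabla\Phi(x))_s=\sum_jp_jz^j_s .
\]
The Fourier transform of $Y_jX^j$ is at most $C\min\{m_j,1/|\omega|\}\,|\hat u(\omega)|$ in modulus. Applying the Cauchy--Schwarz inequality on each band gives $\|Y_jX^j\|_\infty\lesssim\sqrt{m_j}\,[u]_j$. Since $\|DX^j\|=\|B_ju\|$, Lemma \ref{le:leak} yields
\[
\|z^j\|+\sqrt{m_j'}\,\|z^j\|_\infty\lesssim b_j:=\frac{[u]_j}{\sqrt\Lambda}+\frac{\log k}{k^2}\|B_ju\| .
\]
The vector $z^i$ has at most $3\tau_i$ nonzero entries. For $i<j$ it follows that
\[
|\ip{z^i}{z^j}|\lesssim\sqrt{\tau_i/m_j'}\;b_ib_j\le2^{i-j}b_ib_j .
\]
Hence $\|\sum_jp_jz^j\|^2\lesssim k^{-2}\sum_jh_j^2b_j^2$. By \eqref{eq:B},
\[
\sum_jh_j^2\|B_ju\|^2\lesssim k\sum_ih_i^2\|\Pi_iu\|^2\lesssim k\|Hu\|^2 .
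\]
Combining this with \eqref{eq:young}, we obtain
\[
\Big\|\sum_jp_jz^j\Big\|\lesssim\frac1k\Big(\frac1{\sqrt\Lambda}+\frac{\log k}{k^{3/2}}\Big)\|Hu\|\lesssim\frac{\log k}{k^2}\|Hu\| .
\]
Together with \eqref{eq:coercive}, this proves \eqref{eq:tail}.
\end{proof}

\begin{remark}
The source of the square root is visible here. Spreading the gradient over a $\Lambda$ times longer interval reduces its norm by $\sqrt\Lambda$ and increases the Hessian by $\sqrt\Lambda$. A term of relative weight $1/k$ can afford $\sqrt\Lambda\approx k$. An error $\theta\approx k^{-2}$ thus conceals a gain of about $\sqrt\theta$ per scale.
\end{remark}

\section{Complexity Analysis under the Norm Condition}\label{sec:compl}

We first derive the lower bounds from Theorem \ref{th:chain}, and then turn to upper bounds.

\subsection{Lower Bounds}

\subsubsection{Strongly Convex Functions}

\begin{theorem}\label{th:lower}
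There are absolute constants $c,\kappa_0>0$ with the following property. Let $\theta\in(0,1)$, $\kappa\ge\kappa_0$ and $q\ge1$, and let $n$ exceed a fixed polynomial in $\kappa$, $q$ and $1/\theta$. Consider any instance of Algorithm \ref{alg:generic} on $\R^n$ with
\[
N\le c\,\kappa^{1/2+\gamma(\theta)},
\]
where $\gamma$ is given by \eqref{eq:gamma}. Then there are a function $\phi$ and a fixed map $g$, satisfying Assumptions \ref{as:L}--\ref{as:g}, such that with probability at least $0.9$,
\[
\phi(\hat x)-\phi^\star\ge\tfrac12(\phi(0)-\phi^\star)>0 .
\]
\end{theorem}

\begin{proof}
By scaling, let $L=8$ and $\mu=8/\kappa$. Let $M$ be a large absolute constant, and take $\kappa_0=8M^2$, so that $M\sqrt\mu\le1$. The integer $k$ is chosen at the end. Let $J$ be the largest integer with $m_J\le1/(M\sqrt\mu)$, and put
\[
h=h_J,\qquad T=\Big\lfloor\frac{\sqrt h}{M\sqrt\mu}\Big\rfloor,\qquad \eta=\theta_k\mu .
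\]
We prove the conclusion for all $N\le T$.

\emph{The instance.} Let $b$ be the unit vector that equals $T^{-1/2}$ on $(-T,0]$. Let $\cS_t$ be the set of integers in $[-T-2m_Jt,\,t]$. Let $\cS$ be a finite integer interval that contains all integers within distance $3\Lambda m_J+4MT$ of $\cS_{T+1}$, and let $d=|\cS|$. We restrict $\Phi$ to $\R^\cS$. By Theorem \ref{th:chain}, this does not change its gradient at points supported in $\cS_T$.

Identify $\R^\cS$ with the first $d$ coordinates of $\R^n$. Let $O$ be a uniformly random orthogonal $n\times n$ matrix, and let $U$ consist of its first $d$ columns. Define
\[
\phi(z)=\Phi(U^Tz)-\ip{b}{U^Tz}+\frac\mu2\|z\|^2 .
\]
This function is $\mu$-strongly convex and has an $8$-Lipschitz gradient, and $\phi(0)=0$.

Let $g_t(z)$ be obtained from $\nabla\phi(z)$ by deleting the coordinates of $\nabla\Phi(U^Tz)$ outside $\cS_t$. We define $g(z)=g_{t(z)}(z)$, where $t(z)$ is the least $t$ for which $g_t(z)$ satisfies \eqref{eq:norm}. Such a $t$ exists, because $g_t=\nabla\phi$ for large $t$.

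\emph{The optimal value.} Let $\ell=\lceil\sqrt{h/\mu}\rceil$, so that $MT\le\ell\le4MT$. For $x_s=\alpha(1-|s|/\ell)_+$ with $\alpha>0$, \eqref{eq:H} and \eqref{eq:sandwich} give
\[
\phi(Ux)\le C\alpha^2\sqrt{h\mu}-\alpha\sqrt T/2 .
\]
Optimizing over $\alpha$, we get
\begin{equation}\label{eq:opt}
\phi^\star\le-\frac{c}{M\mu}.
\end{equation}

\emph{Points with small undiscovered coordinates.} Call $z$ \emph{$t$-confined} if the part of $U^Tz$ outside $\cS_t$ has norm at most $2\eta\|z\|$. Let $z$ be $t$-confined, with $t\le T$, and put $x=U^Tz$.

Let $b'$ be the shift of $b$ to $(T,2T]$, so that $|\ip{b'}{x}|\le2\eta\|z\|$. We have $b-b'=D^Tw$ for a finitely supported $w$ with $\|w\|^2\le3T^2$. By \eqref{eq:H}, $1/\hat H\le2/h+\pi^2m_J^2|\hat D|^2$. Therefore
\begin{align*}
\phi(z)&\ge\tfrac14\ip{Dx}{HDx}-\ip{w}{Dx}-2\eta\|z\|+\frac\mu2\|z\|^2\\
&\ge-\ip{w}{H^{-1}w}-\frac{2\eta^2}\mu
\ \ge\ -\frac{6T^2}h-2\pi^2m_J^2-\frac{2\eta^2}{\mu}\ \ge\ -\frac{C}{M^2\mu}.
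\end{align*}
In view of \eqref{eq:opt}, we can fix $M$ so that
\begin{equation}\label{eq:gap}
\phi(z)-\phi^\star\ge\tfrac12|\phi^\star| .
\end{equation}

Strong convexity now gives $\|\nabla\phi(z)\|^2\ge\mu|\phi^\star|\ge c$. Since $\ip{\nabla\Phi(x)}{x}\ge0$, it follows that
\[
\max\{\|\nabla\Phi(x)\|,\ \mu\|z\|\}\le\|U\nabla\Phi(x)+\mu z\|\le\|\nabla\phi(z)\|+1\lesssim\|\nabla\phi(z)\| .
\]
We apply \eqref{eq:tail} to the restriction of $x$ to $\cS_t$, and use the Lipschitz continuity of $\nabla\Phi$. This gives
\[
\|g_{t+1}(z)-\nabla\phi(z)\|\le\theta_k\|\nabla\Phi(x)\|+C\eta\|z\|\le C_1\theta_k\|\nabla\phi(z)\|,
\]
with an absolute constant $C_1$. If $C_1\theta_k\le\theta$, we conclude that $t(z)\le t+1$.

\emph{All chosen points are confined.} Consider a modified run, in which iteration $t$ is answered by $g_{\min\{t(z),t+1\}}(z)$. We treat $\hat x$ as a point chosen at iteration $N$.

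We maintain a subspace $W$ on which $O^T$ has been revealed. Before iteration $t$ we add to $W$ the columns of $U$ indexed by $\cS_t$. Then we add the points chosen at that iteration, one at a time. The revealed data determine all earlier answers, and they determine the restriction of $\phi$ to $V_t\subseteq W$.

Conditionally on these data, $O^T$ is a uniformly random isometry from $W^\perp$ onto $(O^TW)^\perp$, by the invariance of the Haar measure. So whenever a chosen point adds a unit vector orthogonal to $W$, its image $v_i$ under $O^T$ is uniform on the unit sphere of $(O^TW)^\perp$. The first $d$ coordinates of $v_i$ have expected squared norm at most $d/(n-\dim W)$. The $v_i$ are orthonormal, and there are at most $(T+1)q$ of them. Suppose that
\[
n\ge d+(T+1)q\,(1+10d/\eta^2).
\]
By Markov's inequality, with probability at least $0.9$ these squared norms sum to at most $\eta^2$.

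On this event, let $z$ be chosen at iteration $t$. Then $O^Tz=a+\sum_i\beta_iv_i$, with $a$ supported in $\cS_t$. The last $n-d$ coordinates show that $\|\beta\|\sqrt{1-\eta^2}\le\|z\|$. Hence $z$ is $t$-confined. So the modified run agrees with the true run, and $\hat x$ satisfies \eqref{eq:gap}. By averaging, there is a fixed $O$ for which this has probability at least $0.9$ over the randomness of the algorithm.

\emph{The choice of $k$.} The requirement $C_1\theta_k\le\theta$ can be met with $k\lesssim\sqrt{\log(2/\theta)/\theta}$. The definition of $J$ gives
\[
h=(1+1/k)^J\gtrsim\kappa^{c/(k\log k)} .
\]
Thus $T\gtrsim\sqrt{h\kappa}\gtrsim\kappa^{1/2+\gamma(\theta)}$, which completes the proof.
\end{proof}

\begin{remark}
The error in Theorem \ref{th:lower} is a fixed function of the point. Repeating a request does not help, and the oracle does not need to observe the algorithm.
\end{remark}

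\subsubsection{Convex Functions}

\begin{corollary}\label{co:convex}
Let $\theta\in(0,1)$ and $0<\epsilon\le LR^2/(8\kappa_0)$, and let $n$ be sufficiently large in terms of $LR^2/\epsilon$, $q$ and $\theta$. Suppose that an instance of Algorithm \ref{alg:generic} achieves $\phi(\hat x)-\phi^\star\le\epsilon$ with probability at least $1/2$ whenever Assumptions \ref{as:L} and \ref{as:g} hold and $\|x^\star\|\le R$. Then
\[
N\ge c\,(LR^2/\epsilon)^{1/2+\gamma(\theta)} .
\]
\end{corollary}

\begin{proof}
Take $\kappa=LR^2/(8\epsilon)$ in the proof of Theorem \ref{th:lower}. The norm of the minimizer does not depend on $O$, so we can rescale all instances to have constant $L$ and $\|x^\star\|=R$. Then $\phi(0)-\phi^\star\ge LR^2/(2\kappa)=4\epsilon$, and the theorem applies.
\end{proof}

\subsection{Upper Bounds}

In this subsection we normalize $L=1$, and all requests at iteration $t$ are made at points of $V_t$. By \eqref{eq:norm}, every such point $x$ satisfies
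\begin{equation}\label{eq:visible}
\dist(\nabla\phi(x),V_{t+1})\le\theta\|\nabla\phi(x)\| .
\end{equation}
We use the following fact repeatedly. If $v$ is orthogonal to a subspace $V$, then for every $u$,
\begin{equation}\label{eq:merge}
\|u+v\|\le\sqrt{\|u\|^2+\|v\|^2}+\dist(u,V).
\end{equation}

\subsubsection{Quadratic Functions}

\begin{theorem}\label{th:quad}
Let Assumptions \ref{as:L}--\ref{as:g} hold, with $\theta\le1/4$ and $\phi$ quadratic. A deterministic instance of Algorithm \ref{alg:generic} halves the optimality gap using at most $C\kappa^{1/2+C\theta}$ gradient estimates in total.
\end{theorem}

\begin{proof}
Let $x_t$ minimize $\phi$ over $V_t$, and let $T=2^j$ and $\Delta=\phi(x_0)-\phi^\star$. For each dyadic interval $I\subseteq[0,T)$, request an estimate at the average of $\{x_t:t\in I\}$, at iteration $\max I$. This takes fewer than $2T$ estimates. Since $\phi$ is quadratic, the gradient $v_I$ at this point is the average of the $\nabla\phi(x_t)$ over $t\in I$. In particular, $v_I\perp V_{\min I}$.

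A gradient step within $V_{t+1}$, together with \eqref{eq:visible}, gives
\[
(1-\theta^2)\|\nabla\phi(x_t)\|^2\le2(\phi(x_t)-\phi(x_{t+1})).
\]
If $I'$ and $I''$ are the two halves of $I$, then \eqref{eq:visible} and \eqref{eq:merge} give
\[
\|v_I\|\le\frac{1+\theta}2\sqrt{\|v_{I'}\|^2+\|v_{I''}\|^2}.
\]
Hence $v=v_{[0,T)}$ satisfies $\|v\|\le2(\frac{1+\theta}2)^j\sqrt\Delta$. By convexity and orthogonality,
\[
\phi(x_T)-\phi^\star\le\ip{v}{x_0-x^\star}\le\|v\|\sqrt{2\kappa\Delta}.
\]
It suffices to take the least $j$ with $(\frac2{1+\theta})^j\ge6\sqrt\kappa$.
\end{proof}

\begin{remark}
For every sufficiently small fixed $\theta$ we have $\gamma(\theta)>C\theta$. By Theorems \ref{th:lower} and \ref{th:quad}, general functions are then harder than quadratics by a power of $\kappa$.
\end{remark}

\subsubsection{Strongly Convex Functions}

For a general function, an average of gradients cannot be obtained by a single request. We replace that request by a recursive minimization, which runs in parallel with the main one.

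A \emph{cut} is a probability measure $\pi$ on finitely many requested points. We associate with it
\[
\bar g(\pi)=\int\nabla\phi\,d\pi,\qquad F(\pi)=\int\big(\ip{\nabla\phi(x)}x-\phi(x)\big)\,d\pi,\qquad w(\pi)^2=\int\|\nabla\phi\|^2\,d\pi .
\]
By convexity, $\phi\ge\ip{\bar g(\pi)}{\cdot}-F(\pi)$. A cut is \emph{complete} at time $t$ if all its points were requested before iteration $t$. In that case
\[
\dist(\bar g(\pi),V_t)\le\theta\,w(\pi).
\]
The algorithm does not know $\bar g(\pi)$. It does know the linear function $\ip{\bar g(\pi)}{\cdot}$ on $V_t$, because it knows $\phi$ there. We also admit the point mass at $x^\star$ as a complete cut; it has $\bar g=0$ and $w=0$.

In the rest of this section, $\Lambda=4^r$ denotes a new parameter with $\theta\le1/\Lambda$. Algorithm \ref{alg:refine} replaces a cut by one that has nearly the same $\bar g$, and whose $w$ is controlled by $\|\bar g\|$. Times are counted from the start of the call. All calls run concurrently and share the subspaces $V_t$.

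\begin{algorithm}[ht]
\caption{\textbf{Refinement Subroutine} $\textsc{Refine}(j,\pi)$}\label{alg:refine}
\textbf{Inputs:} Integer $j\ge0$, complete cut $\pi$.
\begin{algorithmic}[1]
\State Set $T=\Lambda2^j$, $i=(j-r)_+$, $\bar p=j+2r-1$ and $\varphi=\phi-\ip{\bar g(\pi)}{\cdot}$.
\State For $0\le s\le T$, let $x_s$ minimize $\varphi$ over $V_s$. For $s<T$, request $g(x_s)$ at iteration $s$, and let $\pi_{s,0}$ be the point mass at $x_s$.
\For{$1\le p\le\bar p$ and $0\le s\le T-2^p$}
\State Set $\bar\pi_{s,p}=\frac12(\pi_{s,p-1}+\pi_{s+2^{p-1},p-1})$.
\State If $p\le i$, set $\pi_{s,p}=\textsc{Refine}(p,\bar\pi_{s,p})$, started at time $s+(1+2\Lambda)2^p$.
\State If $p>i$, set $\pi_{s,p}=\bar\pi_{s,p}$.
\EndFor
\State \textbf{Output:} The average $\pi^+$ of the cuts $\pi_{s,\bar p}$, $0\le s<T/2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:refine}
There are absolute constants $K,C_*,c_*$ with the following property. Let $\Lambda\ge1/c_*$ and $j\le c_*\Lambda$. Put
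\[
\rho=1+K/\sqrt\Lambda,\qquad E_j=(\rho/2)^j,\qquad \varepsilon=C_*r/\Lambda,\qquad \beta_j=5\varepsilon\lceil j/r\rceil .
\]
Write $v=\bar g(\pi)$, $W=w(\pi)$ and $\Delta=\varphi(x_0)-\varphi(x_T)$. Then $\pi^+$ is complete at time $2T$, and
\begin{itemize}
\item[(a)] $\bar g(\pi^+)-v\perp V_0$, and $F(\pi^+)\le-\varphi(x_T)\le F(\pi)$;
\item[(b)] $\|\bar g(\pi^+)-v\|\le(6E_j\sqrt\Delta+15W)/\Lambda$;
\item[(c)] $w(\pi^+)\le(1+\beta_j)\|v\|+E_j\sqrt\Delta+\varepsilon W$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $j$. The constant $c_*$ is chosen last. Thus we may assume that $\Lambda$ is large compared with all other constants, that $\varepsilon\le1/10$, and that $\beta_j\le1$.

\emph{Timing and (a).} By induction, for $1\le p\le i$ the cut $\pi_{s,p}$ is complete at time $s+(1+4\Lambda)2^p$. So each recursive call starts with a complete cut, and $\pi^+$ is complete at time $2T$.

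Let $u_{s,p}=\bar g(\pi_{s,p})-v$. We claim that
\begin{equation}\label{eq:inv}
u_{s,p}\perp V_s,\qquad F(\pi_{s,p})\le-\varphi(x_{s+2^p}),
\end{equation}
and that the same holds for $\bar\pi_{s,p}$. For $p=0$ this follows from the optimality of $x_s$, which gives $F(\pi_{s,0})=-\varphi(x_s)$. Both properties are preserved by averaging and, by (a), by the recursive calls. Since $\varphi\ge-F(\pi)$, we obtain (a).

Let $\Delta_{s,p}$ be the decrease achieved within the call that produces $\pi_{s,p}$. By \eqref{eq:inv}, the objective of that call equals $\varphi(x_s)$ at $x_s$, and is bounded below by $\varphi(x_{s+2^p})$. Hence
\begin{equation}\label{eq:budget}
\Delta_{s,p}\le\varphi(x_s)-\varphi(x_{s+2^p}),\qquad \sum_s\Delta_{s,p}\le2^p\Delta .
\end{equation}

\emph{Recurrences.} For a family indexed by $0\le s\le T-2^p$, let $|\cdot|_2$ denote the root of the sum of squared norms. Define
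\[
n_p=|u_{s,p}|_2,\qquad \omega_p=|w(\pi_{s,p})|_2,\qquad d_p=|\bar g(\pi_{s,p})-\bar g(\bar\pi_{s,p})|_2,\qquad \eta_p=|\dist(u_{s,p},V_{s+2^p})|_2,
\]
with $d_0=0$. Note that $d_p=0$ for $p>i$. Also put
\[
\alpha_p=\rho^p2^{-p/2}\sqrt\Delta,\qquad \Omega=\sqrt T\,W/\Lambda,\qquad e_p=\omega_p/\Lambda+\Omega .
\]
The number $e_p$ bounds, in the norm $|\cdot|_2$, the distances from the vectors $u_{s,p}$ to the current subspace, at any times at which the cuts $\pi_{s,p}$ are complete.

The projection of $u_{s,0}=\nabla\varphi(x_s)$ onto $V_{s+1}$ has squared norm at most $2(\varphi(x_s)-\varphi(x_{s+1}))$. The distance from $u_{s,0}$ to $V_{s+1}$ is at most $(\|u_{s,0}\|+2W)/\Lambda$. Therefore
\[
n_0\le2\alpha_0+3\Omega,\qquad \omega_0\le\sqrt T\|v\|+n_0 .
\]
For $1\le p\le i$, properties (b) and (c) of the recursive calls, with \eqref{eq:budget}, give
\begin{equation}\label{eq:rec1}
d_p\le\frac{6\alpha_p+15\omega_{p-1}}\Lambda,\qquad \omega_p\le2\sqrt T\|v\|+2n_{p-1}+\alpha_p+\varepsilon\omega_{p-1}.
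\end{equation}
For all $p<\bar p$, \eqref{eq:merge} and \eqref{eq:inv} give
\begin{equation}\label{eq:rec2}
n_{p+1}\le n_p/\sqrt2+\eta_p/2+d_{p+1}.
\end{equation}

To bound $\eta_p$, we expand $u_{s,p}$ along its binary tree. Each node is the average of its two children, plus the correction made by \textsc{Refine} if its level is at most $i$. We stop at the nodes of level at most $i$ that are complete at time $s+2^p$ according to the schedule above. All nodes of level $0$ are complete by then.

At each level $l\le i$, at most $4\Lambda$ nodes are incomplete. So at most $8\Lambda$ nodes are reached at each level $l<i$. A node of level $l$ has weight $2^{l-p}$. The triangle inequality for $|\cdot|_2$ gives
\begin{equation}\label{eq:rec3}
\eta_p\le e_i\mathbf 1_{\{p>i\}}+\sum_{l\le\min\{p,i\}}\min\{1,8\Lambda2^{l-p}\}\,(d_l+e_l).
\end{equation}
If $i=0$, we simply have $\eta_p\le e_0$.

\emph{Solving the recurrences.} Let $\delta_p=\min\{1,\Lambda2^{i-p}\}^{1/4}$. We show by induction on $p$ that, for an absolute constant $C_2$,
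\begin{align}
n_p&\le2\alpha_p+2e_i\mathbf 1_{\{p>i\}}+C_2r\delta_p\Omega&&(p\le\bar p),\label{eq:n}\\
\omega_p&\le3\sqrt T\|v\|+8\alpha_p+3C_2r\Omega&&(p\le i).\label{eq:om}
\end{align}
Both hold for $p=0$. The inductive step for \eqref{eq:om} follows from \eqref{eq:rec1}, because $\alpha_{p-1}\le\sqrt2\,\alpha_p$ and $\varepsilon\le1/10$.

Since $\|v\|\le W$, \eqref{eq:om} and \eqref{eq:rec1} imply
\begin{equation}\label{eq:e}
e_l\le8\alpha_l/\Lambda+5\Omega,\qquad d_l\le C(\alpha_l/\Lambda+\Omega).
\end{equation}
We substitute these bounds in \eqref{eq:rec3} and use $\alpha_l\le2^{(p-l)/2}\alpha_p$. This gives
\[
\eta_p/2+d_{p+1}\le\tfrac12e_i\mathbf 1_{\{p>i\}}+C\alpha_p/\sqrt\Lambda+Cr\delta_p\Omega,
\]
where $C$ does not depend on $K$, $C_2$ or $C_*$. We have $2\alpha_{p+1}=\sqrt2\,(1+K/\sqrt\Lambda)\alpha_p$ and $\delta_{p+1}\ge2^{-1/4}\delta_p$. Hence \eqref{eq:rec2} yields \eqref{eq:n} for $p+1$, provided that $K$ and $C_2$ are large enough.

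\emph{Proof of (b).} If $i\ge1$, then $\delta_{\bar p}=2^{(1-r)/4}$. If $i=0$, then \eqref{eq:rec2} and $\eta_p\le e_0$ give $n_{\bar p}\le2^{-\bar p/2}n_0+2e_0$. In both cases, by \eqref{eq:e},
\[
n_{\bar p}\le2\alpha_{\bar p}+16\alpha_i/\Lambda+10.5\,\Omega .
\]
Now $\|\bar g(\pi^+)-v\|\le\sqrt{2/T}\,n_{\bar p}$, and
\begin{equation}\label{eq:alpha}
\sqrt{2/T}\,\alpha_{\bar p}=2\rho^{2r-1}E_j\sqrt\Delta/\Lambda,\qquad \alpha_i/\sqrt T\le2^{-r/2}E_j\sqrt\Delta .
\end{equation}
Since $\rho^{2r}\to1$ as $\Lambda\to\infty$, (b) follows.

\emph{Proof of (c).} The cut $\pi^+$ is a mixture of the cuts $\pi_{s,i}$ with weights at most $2/T$. Therefore
\[
w(\pi^+)\le(1+\beta_i)\|v\|+\sqrt{2/T}\;\Xi,\qquad \Xi=\big|\big(w(\pi_{s,i})-(1+\beta_i)\|v\|\big)_+\big|_2 .
\]
If $i=0$, then $\Xi\le n_0$. If $i\ge1$, then (c) for the recursive calls, with \eqref{eq:n} and \eqref{eq:om}, gives
\[
\Xi\le2n_{i-1}+\alpha_i+\varepsilon\omega_{i-1}\le3\varepsilon\sqrt T\|v\|+8\alpha_i+3C_2r\Omega .
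\]
In this case $\beta_j=\beta_i+5\varepsilon$. In both cases (c) follows from \eqref{eq:alpha}, with $C_*=5C_2$.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:L}--\ref{as:g} hold with $\theta\le c/\log\kappa$, where $c$ is a sufficiently small absolute constant. A deterministic instance of Algorithm \ref{alg:generic}, with $q\le\exp(C\log^2\kappa)$, halves the optimality gap every $C\kappa^{1/2+C\sqrt\theta}$ iterations.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the largest power of $4$ not exceeding $\min\{1/\theta,\,c^{-1}\log^2\kappa\}$. Let $j$ be the least nonnegative integer with $\Lambda(2/\rho)^j\ge12\sqrt{2\kappa}$. Then $j\lesssim\log\kappa$ and $\Lambda\ge\log\kappa/(4c)$, so Lemma \ref{le:refine} applies.

Call $\textsc{Refine}(j,\pi)$, where $\pi$ is the point mass at $x^\star$. Then $\varphi=\phi$ and $W=0$, so the call does not require knowledge of $x^\star$. By (a) and (b),
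\[
\phi(x_T)-\phi^\star\le\ip{\bar g(\pi^+)}{x_0-x^\star}\le\frac{6E_j\sqrt{2\kappa}}{\Lambda}\,(\phi(x_0)-\phi^\star)\le\tfrac12(\phi(x_0)-\phi^\star).
\]
The call takes $2\Lambda2^j\lesssim\Lambda+\rho^j\sqrt\kappa$ iterations. We have $\Lambda\lesssim\sqrt\kappa$ and $\Lambda^{-1/2}\lesssim\sqrt\theta+1/\log\kappa$, so this is at most $C\kappa^{1/2+C\sqrt\theta}$.

Each call makes at most $T$ requests of its own and at most $jT$ recursive calls, and the depth of the recursion is at most $j$. This gives the bound on $q$. Repeating the call gives the theorem.
\end{proof}

Theorems \ref{th:lower} and \ref{th:upper} locate the error level at which acceleration is lost.

\begin{corollary}\label{co:threshold}
Let $\theta=(\log\kappa)^{-a}$ with $a>1$ fixed, and let $\kappa\to\infty$. The iteration complexity of Definition \ref{def:N} satisfies
\[
N(\kappa,\theta)=\begin{cases}\Theta(\sqrt\kappa),&a\ge2,\\[2pt] \sqrt\kappa\,\exp\big((\log\kappa)^{1-a/2+o(1)}\big),&1<a<2.\end{cases}
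\]
For quadratic functions, $O(\sqrt\kappa)$ estimates suffice for every $a>1$.
\end{corollary}

\begin{proof}
We have $\sqrt\theta\log\kappa=(\log\kappa)^{1-a/2}$ and $\log(2/\theta)=(\log\kappa)^{o(1)}$. Apply Theorems \ref{th:lower}, \ref{th:quad} and \ref{th:upper}.
\end{proof}

\section{Final Remarks}\label{sec:final}

Under the norm condition with a small constant $\theta$, a line search loses only a constant factor against gradient descent \cite{BCS}. We have shown that, in high dimension, every method loses a factor $\kappa^{\gamma(\theta)}$ against the accelerated rate, where $\gamma(\theta)$ is of order $\sqrt\theta$ up to a logarithm. Exact function values, subspace searches, randomization and parallel requests do not remove this loss. A method that is to keep the rate $O(\sqrt\kappa)$ at a uniform accuracy level $\theta$ needs $\theta\le(\log\kappa)^{-2+o(1)}$. Quadratic test problems would suggest that $\theta=O(1/\log\kappa)$ is enough.

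The upper bound is narrower than the lower bound in two respects. First, it requires $\theta\le c/\log\kappa$, because the quantity $\beta_j$ in Lemma \ref{le:refine} grows with the depth of the recursion. We have not proved a matching upper bound for fixed $\theta$ as $\kappa\to\infty$. Second, it uses exact searches and large batches. It certifies the lower bound and is not meant as a practical method. Whether the power $\sqrt\theta$ can be attained with one estimate per iteration, or with noisy function values, is not settled here.

\end{document}
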